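# From limit laws to mean square errors by successive retraction: a factor $1+\varepsilon$ suffices at unknown polynomial rates and cannot be removed

Claude

*Autonomous unpublished manuscript*

## Summary

An arbitrary estimator based on i.i.d. observations is modified by retracting it successively onto balls computed from blocks of the sample. Suppose that its error, divided by a regularly varying sequence of negative index, has a limit law with mass at most $1/2$ at zero. Then, for a prescribed $\varepsilon\in(0,1/2]$, the modified estimator asymptotically equals the original with probability at least $1-\varepsilon$, and all its error moments have the right order. Its normalized mean square error is asymptotically at most $1+\varepsilon$ times the second moment of the limit law. No knowledge of the rate, the limit law or a bound on the parameter is needed. In a model with rate $1/n$, no estimator satisfies this bound with $\varepsilon=0$. A known nonincreasing rate $a_n$ in probability is attainable in mean square, in every model, if and only if $a_n/a_{2n}$ is bounded. Under uniform versions of these conditions and a bound on the parameter, truncated and untruncated losses have the same minimax constants.

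*Key words and phrases:* Retraction, mean square error, limit law, unknown rate, kernel regression, minimax risk.

## 1. Introduction

The accuracy of an estimator is usually described by a limit law, and the second moment of that law is called its asymptotic mean square error. This number may have little to do with the actual mean square error. The kernel estimate $r_n=\hat h/\hat g$ of a regression function $r=h/g$ is a typical case. It is asymptotically normal under standard conditions (Schuster [16]), but its denominator can come arbitrarily close to zero when the kernel changes sign.

Singh and Ahmad [17] deal with this by retracting $r_n$ onto an interval $[-c_n,c_n]$. If a bound on $r$ is known, they obtain the natural order $\gamma_n$ for the mean square error. Otherwise they let $c_n\to\infty$ and obtain $c_n^2\gamma_n$. They leave the choice of $c_n$ open and ask for an exact expression for the error.

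Behind their work lies a general question. When nothing is known about the size of the parameter, can the accuracy promised by a limit law always be delivered in mean square, at the same rate and with the same constant? We answer this for i.i.d. observations, using nothing about the estimator except its values on blocks of the sample. For regularly varying rates of negative index, and limit laws with mass at most $1/2$ at zero, the rate can always be delivered, even if it is unknown. The constant can be delivered within any factor $1+\varepsilon$. In general it cannot be delivered exactly.

Convergence of moments has mostly been proved for particular estimators, under conditions on a likelihood or a criterion function; see Ibragimov and Has'minskii [10], Nishiyama [14] and Yoshida [18]. Donoho and Liu [7] attain minimax rates for real functionals, up to constants, by a binary search based on tests.

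The general method for raising the confidence of an estimator is due to Nemirovsky and Yudin [13]; see also Hsu and Sabato [9]. It splits the sample into $k$ blocks and takes a median. This reduces the probability of a large error to $e^{-ck}$, but guarantees only the accuracy of a sample of size $n/k$. Devroye, Lerasle, Lugosi and Oliveira [6], whose work is closest to ours, avoid fixing $k$ when estimating a mean. They combine confidence intervals of all levels in the manner of Lepskii [11], at the cost of a constant factor. Sharp constants for the mean are obtained under further conditions in [6] and by Minsker [12]. Passeggeri and Reid [15] use quantiles of block estimates to protect general estimators against contamination.

We borrow the median from [13] and the combination of confidence levels from [6] and [11]. The estimation of the exponent of the rate follows Bertail, Politis and Romano [2]. To our knowledge, the transfer of the constant for arbitrary limit laws at unknown rates, the impossibility of an exact transfer, and the characterization of transferable rates are new.

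Section 2 defines the estimators. Section 3 contains the main theorem, the impossibility results and the application to kernel regression. Section 4 treats uniform risks, and Section 5 discusses scope and limitations. Limits are taken as $n\to\infty$ unless otherwise stated.

## 2. Successively retracted estimators

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$ on an arbitrary measurable space. The parameter $\theta=\theta(P)$ lies in a separable metric space $(\Theta,d)$, in which we fix a point $o$. For each $m$, let $T_m=T_m(Z_1,\dots,Z_m)$ be a measurable estimator, and put $e_m=d(T_m,\theta)$. Fix $0<\varepsilon\le1$ and let $\tau=\varepsilon/16$.

For $t,z\in\Theta$ and $R\ge0$, define the retraction
$$\{t\}_{z,R}=\begin{cases}t,& d(t,z)\le 2R,\\ z,& d(t,z)>2R.\end{cases}$$
Call it *sound* if $d(z,\theta)\le R$. A sound retraction satisfies
$$d(\{t\}_{z,R},\theta)\le\min\{d(t,\theta),\,3R\}.\tag{2.1}$$
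Indeed, a point that is kept lies within $3R$ of $\theta$, and a point that is replaced lies farther than $R$ from $\theta$.

For $m\le n$, form $k=\lfloor n/m\rfloor$ disjoint blocks of size $m$. Let $T_{m,1},\dots,T_{m,k}$ be the values of $T_m$ on them, counted with multiplicity. About each of these points take the smallest closed ball containing more than $k/2$ of them. Let $C_m$ be the first point for which the radius is least. Then, for any $\rho\ge 0$,
$$\#\{i:d(T_{m,i},\theta)\le\rho\}>k/2\quad\Longrightarrow\quad d(C_m,\theta)\le3\rho.\tag{2.2}$$
To see this, note that the least radius is at most $2\rho$, and that the corresponding ball contains a point within $\rho$ of $\theta$.

Let $S_m(z)$ be the radius of the smallest closed ball about $z$ containing at least $(1-\tau)k$ of the $T_{m,i}$. Clearly $|S_m(z)-S_m(z')|\le d(z,z')$.

Put $m_j=\lfloor n2^{-j}\rfloor$ and $J=\lfloor\frac12\log_2n\rfloor$. Whenever $m_j\ge1$,
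$$2^j\le\lfloor n/m_j\rfloor\le n/m_j\le2^{j+1}.$$
Also $m_J\ge\lfloor\sqrt n\rfloor$ and $2^J\ge\sqrt n/2$.

Given a first level $j_0$ and radii $R_j$, the *successive retraction* of $t$ is obtained as follows. Replace $t$ by $\{t\}_{C_{m_j},R_j}$ for $j=j_0,\dots,J$, in this order. Finally replace the result by its retraction with centre $o$ and $R=n$.

If a rate $a_n$ is known, our estimator $T_n^*$ is the successive retraction of $T_n$ with
$$j_0=1,\qquad R_j=j\,a_{m_j}.$$

If no rate is known, first fix an integer $\nu\ge1$. Put $B_j=18\cdot4^{\nu(j+12\nu+1)}$, and let $j_0(\nu)$ be the least positive integer such that
$$\sum_{j\ge j_0(\nu)}6B_{j+1}^{1/\varepsilon}\exp(-\tau^22^{j-1})\le\tau^2.\tag{2.3}$$
Let $T_n^{(\nu)}$ be the successive retraction of $T_n$ with first level $j_0(\nu)$ and
$$R_j=S_{m_{j+12\nu}}(C_{m_j}).$$
Steps with $m_{j+12\nu}=0$ are omitted. With $\ell=\lfloor n^{1/4}\rfloor$, define
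$$\hat\alpha=\frac{\log\{S_\ell(C_{\ell^3})/S_{\ell^2}(C_{\ell^3})\}}{\log\ell},\qquad \hat\nu=\Big\lceil\max(\hat\alpha,1/\hat\alpha)+\tfrac12\Big\rceil .$$
Take $\hat\nu=1$ if $\hat\alpha$ is not a finite positive number. Our estimator is
$$\hat T_n=T_n^{(\hat\nu)}.$$
It depends only on the data, the given estimators $T_m$, the point $o$ and $\varepsilon$.

## 3. Pointwise mean square errors

A positive sequence $a_n$ is regularly varying with index $-\alpha$ if $a_{\lfloor\lambda n\rfloor}/a_n\to\lambda^{-\alpha}$ for every $\lambda>0$. For $\alpha>0$ we use two standard consequences ([3], Theorem 1.5.6 and Section 1.9). First, $\log a_n/\log n\to-\alpha$. Second, for all sufficiently large $m$ and all $m'\ge m$,
$$\tfrac12(m'/m)^{\alpha/2}\le a_m/a_{m'}\le2(m'/m)^{2\alpha}.\tag{3.1}$$

**THEOREM 3.1.** *Suppose that, under $P$, $e_n/a_n$ converges in law to a finite random variable $\xi$ with $\mathrm P(\xi=0)\le1/2$, where $a_n$ is regularly varying with index $-\alpha<0$. Then the following hold.*

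(a) $\limsup \mathrm P(\hat T_n\ne T_n)\le\varepsilon$.

(b) *$\mathrm E\,d(\hat T_n,\theta)^q=O(a_n^q)$ for every $q>0$, and*
$$\limsup\,a_n^{-q}\,\mathrm E\,d(\hat T_n,\theta)^q\le(1+\varepsilon)\,\mathrm E\,\xi^q\qquad\text{for }0<q\le1/\varepsilon.\tag{3.2}$$

(c) *There is a constant $C$, which may depend on $P$, such that for all large $n$ and all $1\le u\le n^{1/5}$,*
$$\mathrm P\{d(\hat T_n,\theta)>C\,a_{\lfloor n/u\rfloor}\}\le e^{-u}.$$

No moment of $e_n$ or of $\xi$ is assumed finite. The proof rests on two lemmas.

**LEMMA 3.1.** *Let $t'$ be a successive retraction of $t$, with $j_0\le J$ and $d(o,\theta)\le n$. For $j_0\le j\le J$, let $A_j$ be an event on which step $j$ is sound and $3R_j\le b_j$. Put $b_{J+1}=3n$. Then $d(t',\theta)\le b_i$ on $\bigcap_{j=i}^JA_j$ for $j_0\le i\le J$, and always*
$$d(t',\theta)^q\le\min\{d(t,\theta),b_{j_0}\}^q+\sum_{j=j_0}^Jb_{j+1}^q\,I(A_j^c).\tag{3.3}$$

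PROOF. The final step is sound. By (2.1), a sound step $i$ leaves an error of at most $3R_i$, and later sound steps do not increase it. This proves the first assertion, and also (3.3) when every $A_j$ occurs. Otherwise let $j$ be the last index for which $A_j$ fails. All later steps are sound, so the error is at most $b_{j+1}$. ∎

**LEMMA 3.2.** *Under the hypotheses of Theorem 3.1, let $\rho$ and $\sigma$ be the lower quantiles of $\xi$ of orders $1-3\tau$ and $1-\tau/3$. Then $0<\rho\le\sigma$. There is an $m_0$ such that, for $m_0\le m\le n$, the event*
$$G_m=\{d(C_m,\theta)\le6\rho a_m,\quad \rho a_m/2\le S_m(\theta)\le2\sigma a_m\}$$
*satisfies $\mathrm P(G_m^c)\le3\exp(-\tau^2\lfloor n/m\rfloor/2)$.*

PROOF. We have $\rho>0$ because $\mathrm P(\xi=0)\le1/2<1-3\tau$. Moreover,
$$\mathrm P(\xi<2\rho)\ge1-3\tau,\qquad \mathrm P(\xi>\rho/2)\ge3\tau,\qquad \mathrm P(\xi<2\sigma)\ge1-\tau/3.$$
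By the portmanteau theorem, for large $m$,
$$\mathrm P(e_m\le2\rho a_m)\ge1-4\tau\ge\tfrac34,\qquad \mathrm P(e_m>\rho a_m/2)\ge2\tau,\qquad \mathrm P(e_m\le2\sigma a_m)\ge1-\tau/2.\tag{3.4}$$
By (2.2) and the definition of $S_m$, the event $G_m$ occurs if the frequencies of these three events among the $k$ blocks exceed $1/2$, $\tau$ and $1-\tau$, respectively. Hoeffding's inequality [8] bounds the probability that a frequency from $k$ independent trials falls at least $y$ below its mean by $e^{-2ky^2}$. Each of the three failures therefore has probability at most $e^{-k\tau^2/2}$. ∎

PROOF OF THEOREM 3.1. Throughout, $n$ is large. Put $\beta=\max(\alpha,1/\alpha)$, and let $\mathcal N$ be the set of integers in $(\beta,\beta+2)$. It has at most two elements.

Let $H=G_\ell\cap G_{\ell^2}\cap G_{\ell^3}$. By Lemma 3.2,
$$\mathrm P(H^c)\le9\exp(-\tau^2\ell/2).\tag{3.5}$$
By (3.1), $a_{\ell^3}=o(a_m)$ for $m=\ell$ and $m=\ell^2$. Hence on $H$, for these two values of $m$,
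$$\rho a_m/4\le S_m(C_{\ell^3})\le3\sigma a_m.$$
It follows that $\hat\alpha=\alpha+o(1)$ uniformly on $H$, and so $\hat\nu\in\mathcal N$ on $H$.

Fix $\nu\in\mathcal N$. For $j_0(\nu)\le j\le J$, let $A_j^\nu=G_{m_j}\cap G_{m_{j+12\nu}}$. These block sizes tend to infinity uniformly in $j$. Therefore
$$\mathrm P\{(A_j^\nu)^c\}\le6\exp(-\tau^22^{j-1}).\tag{3.6}$$
Write $a=a_{m_j}$ and $a'=a_{m_{j+12\nu}}$. Since $m_j/m_{j+12\nu}\ge2^{12\nu}$ and $\nu\alpha\ge1$, (3.1) gives $a'\ge32a$. Thus on $A_j^\nu$,
$$R_j\ge\rho a'/2-6\rho a\ge6\rho a\ge d(C_{m_j},\theta),\qquad R_j\le2\sigma a'+6\rho a\le3\sigma a'.$$
So step $j$ is sound. Using (3.1) again, with $\alpha\le\nu$, we get on $A_j^\nu$
$$R_j\ge3\rho a_n,\qquad 3R_j\le9\sigma a_{m_{j+12\nu}}\le\sigma B_ja_n.\tag{3.7}$$

(a) Suppose that $H$ and all the $A_j^\nu$ occur, and that $e_n\le2\rho a_n$. Then $d(T_n,C_{m_j})\le e_n+R_j\le2R_j$ at every step, and $d(T_n,o)\le2n$. Hence $\hat T_n=T_n$. By (2.3) and (3.4)–(3.6), the complementary event has probability at most $4\tau+2\tau^2+o(1)$, and $4\tau+2\tau^2\le\varepsilon$.

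(b) Apply (3.3) on $H$, with $b_j=\sigma B_ja_n$ for $j\le J$. On $H^c$ use $d(\hat T_n,\theta)\le3n$. Since $a_n$ is bounded below by a power of $n$, the terms containing $(3n)^q$ have expectation $o(a_n^q)$, by (3.5) and (3.6). With $M=\max_{\nu\in\mathcal N}\sigma B_{j_0(\nu)}$, we obtain
$$\limsup a_n^{-q}\,\mathrm E\,d(\hat T_n,\theta)^q\le \mathrm E\min(\xi,M)^q+\sigma^q\sum_{\nu\in\mathcal N}\sum_{j\ge j_0(\nu)}6B_{j+1}^q\exp(-\tau^22^{j-1}).$$
The right side is finite for every $q$. For $q\le1/\varepsilon$, its last term is at most $2\tau^2\sigma^q$ by (2.3). Since $\mathrm P(\xi\ge\sigma)\ge\tau/3$, we have $\sigma^q\le3\,\mathrm E\xi^q/\tau$. The last term is therefore at most $6\tau\,\mathrm E\xi^q\le\varepsilon\,\mathrm E\xi^q$.

(c) Let $i$ be the least integer such that $i\ge\max_{\nu\in\mathcal N}j_0(\nu)$ and $\tau^22^{i-1}\ge u+4$. Then $u\le2^i\le C'u$ for a constant $C'$, so $i\le J$. The probability that $H$ fails, or that some $A_j^\nu$ with $j\ge i$ fails, is at most
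$$9e^{-\tau^2\ell/2}+24e^{-u-4}\le e^{-u}.$$
Outside this event, Lemma 3.1 and (3.7) bound the error by $9\sigma\max_{\nu\in\mathcal N}a_{m_{i+12\nu}}$. By (3.1), this is at most a constant times $a_{\lfloor n/u\rfloor}$. ∎

*Remark 3.1.* Part (c) implies that, for some $c>0$ and all large $t$,
$$\limsup \mathrm P\{d(\hat T_n,\theta)>ta_n\}\le\exp(-ct^{1/\alpha}).$$
Thus the rate alone guarantees a tail exponent, however heavy the tails of $\xi$ are. For $\alpha=1/2$ it is that of the normal law, and for $\alpha=1$ that of the exponential law.

One might hope to let $\varepsilon$ tend to zero slowly with $n$ and obtain the exact constant. The next theorem shows that neither this nor any other method works in general.

**THEOREM 3.2.** *There are a model $\mathcal P$, a real parameter $\theta$ and an estimator $T_n$ with the following properties.*

(a) *At every $P\in\mathcal P$, $n(T_n-\theta)$ converges in law to $W-1$, where $W$ is standard exponential. This limit has second moment $1$.*

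(b) *Let $T_n'$ be any estimator with $\limsup n^2\mathrm E(T_n'-\theta)^2\le1$ at every $P$ in a certain subfamily of $\mathcal P$. Then $\limsup n^2\mathrm E(T_n'-\theta)^2=\infty$ at some $P\in\mathcal P$.*

*Consequently the infimum over all estimators of $\sup_{P\in\mathcal P}\limsup n^2\mathrm E(T_n'-\theta)^2$ equals $1$ and is not attained.*

PROOF. The parameters are $\theta\in\mathbb R$ and, for $j\ge2$, numbers $v_j\in\mathbb R$ and $\lambda_j\in[0,1/2]$ with $\lambda_j\to0$. An observation is a pair $(V,F)$, where $F\in\{0,1\}$ is a flag. It equals

- $(\theta+W/2,\,0)$ with probability $1/2$;
- $(v_j,0)$ with probability $\lambda_j2^{-j}$;
- $(v_j,1)$ with probability $(1-\lambda_j)2^{-j}$.

The continuous part of $V$ has density $e^{-2(y-\theta)}$ on $y>\theta$, so $\theta$ is determined by $P$. The subfamily in (b) consists of the laws with $v_j=\lambda_j=0$ for all large $j$.

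(a) Discard every observation whose value $V$ also occurs with flag $1$. Let $T_n$ be the least remaining value minus $1/n$, or $0$ if none remains. Almost surely no continuous observation is discarded. The probability that an atom survives is at most
$$\sum_j\lambda_j\,n2^{-j}(1-2^{-j-1})^{n-1}.$$
Without the factors $\lambda_j$ this sum is bounded in $n$, and each term tends to zero. Since $\lambda_j\to0$, the sum tends to zero. Finally, $n$ times the distance from $\theta$ to the least continuous observation converges in law to $W$.

(b) Suppose that $T_n'$ satisfies the hypothesis, and that its normalized risk has a finite upper limit at every $P$. We derive a contradiction in four steps.

*Step 1. A locally uniform bound.* Give $\theta$ its usual topology, $(v_j)$ the product of discrete topologies, and $(\lambda_j)$ the supremum metric. The parameter space is completely metrizable, and $P$ depends continuously on the parameters in total variation. Each risk is lower semicontinuous, being a supremum of continuous truncated risks. By Baire's theorem, there are a constant $C$ and a nonempty open set on which
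$$n^2\mathrm E(T_n'-\theta)^2\le C\qquad(n\ge C).\tag{3.8}$$
Hence there are an open interval $I$, an integer $k\ge2$, fixed values of $(v_j,\lambda_j)$ for $j\le k$, and a number $\lambda\in(0,1/2]$ such that (3.8) holds whenever $\theta\in I$ and $\lambda_j\le\lambda$ for all $j>k$. The $v_j$ with $j>k$ are unrestricted.

Let $Q_\theta$ be the law with these fixed values and with $v_j=\lambda_j=0$ for $j>k$. Call an observation *regular* if $V\notin\{0,v_2,\dots,v_k\}$. Let $N$ be the number of regular observations and $V_*$ their least value.

*Step 2. The estimator must follow $V_*$.* By Egorov's theorem, there is a compact set $B\subset I$ of positive Lebesgue measure $|B|$ on which the normalized risk under $Q_\theta$ is at most $1+o(1)$ uniformly. Let $\theta$ be uniform on $B$. We claim that, under the resulting mixture,
$$\mathrm P\{n|T_n'-V_*|>2\}\to0.\tag{3.9}$$

The event $N=0$ has probability $2^{-n}$ and can be ignored. Let $A$ record the positions and values of the nonregular observations, together with the differences $V_i-V_*$ for the regular ones. The sample is a function of $(V_*,A)$, and $A$ is independent of $\theta$. By the lack of memory of the exponential law, given $(\theta,A)$, the variable $U=n(V_*-\theta)$ is exponential with rate $w=2N/n$. Given $A$, the pair $(V_*,U)$ therefore has density
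$$|B|^{-1}I(v-u/n\in B)\,we^{-wu},\qquad u>0.$$
Now $w\to1$ in probability, and translation is continuous in $L^1$. So the expected $L^1$ distance of this density from $|B|^{-1}I(v\in B)e^{-u}$ tends to zero. Thus, up to $o(1)$ in total variation, $U$ is standard exponential and independent of the sample.

Put $D=n(T_n'-V_*)+1$, so that $n(T_n'-\theta)=D+U-1$. For $L>0$ let
$$f_L(y)=\mathrm E\min\{(y+W-1)^2,L\}.$$
The preceding paragraph gives $\mathrm Ef_L(D)\le1+o(1)$ for each fixed $L$. As $L\to\infty$, $f_L(y)$ increases to $1+y^2$, uniformly on $[-10,10]$ by Dini's theorem. Also $f_L(y)\ge2$ for $|y|\ge10$ and $L\ge4$. Hence, for any $\gamma>0$, there is an $L$ with
$$f_L(y)\ge1-\gamma+I(|y|\ge1)\qquad\text{for all }y.$$
It follows that $\mathrm P(|D|\ge1)\le\gamma+o(1)$, which proves (3.9).

*Step 3. It also follows an inserted outlier.* Let $\tilde Q_{\theta,v}$ be the law of a sample made of $n-1$ independent observations from $Q_\theta$, with the point $(v,0)$ inserted at a uniformly chosen position. Fix $t>2$. For $\theta'\in B$, put $\theta=\theta'+(t+1)/n$, which lies in $I$ for large $n$. We have, as measures,
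$$n\int_{\theta'}^{\theta'+1/n}\tilde Q_{\theta,v}\,dv\le e^{2t+4}\,Q_{\theta'}^n.\tag{3.10}$$

To check this, note that $Q_\theta\le e^{2(t+1)/n}Q_{\theta'}$. The uniform law on $(\theta',\theta'+1/n)\times\{0\}$ is at most $ne^{2/n}Q_{\theta'}$. The factor $n$ cancels the probability $1/n$ of the insertion position. The $n$ positions give measures carried by disjoint events, because the inserted point is the only regular observation below $\theta$. This proves (3.10).

For almost every $v$ in this integral, $V_*=v$ almost surely under $\tilde Q_{\theta,v}$. Average (3.10) over $\theta'\in B$ and use (3.9). For every large $n$ we find $\theta\in I$ and $v\le\theta-t/n$ with $\tilde Q_{\theta,v}\{n|T_n'-v|\le2\}\ge1/2$. Therefore
$$\tilde Q_{\theta,v}\{n|T_n'-\theta|\ge t-2\}\ge1/2.\tag{3.11}$$

*Step 4. Such outliers occur in the model.* Take $n=2^j$ with $j>k$ large, and take $\theta,v$ as in (3.11). Let $P$ have the parameters of $Q_\theta$, except that $(v_j,\lambda_j)=(v,\lambda)$. Then (3.8) applies to $P$.

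The law $P$ arises from $Q_\theta$ by removing mass $1/n$ from the atom $(0,1)$ and placing it at $(v,0)$ and $(v,1)$. Under $Q_\theta$, the atom $(0,1)$ has mass at least $2^{-k}$. Hence
$$P\ge(1-2^k/n)\,Q_\theta+(\lambda/n)\,\delta_{(v,0)},$$
where $\delta_{(v,0)}$ is a point mass. Taking products gives
$$P^n\ge\lambda(1-2^k/n)^{n-1}\tilde Q_{\theta,v}.$$
By (3.8) and (3.11), for large $j$,
$$C\ge\tfrac14\lambda\,e^{-2^k}(t-2)^2.$$
Since $C$, $\lambda$ and $k$ do not depend on $t$, this is a contradiction.

The last assertion of the theorem follows from (b) and Theorem 3.1. ∎

We next ask what remains if only a bound in probability is available.

**THEOREM 3.3.** *Let $a_n>0$ be a known nonincreasing sequence tending to zero.*

(a) *If $\sup_na_n/a_{2n}<\infty$, then at every $P$ at which $e_n=O_P(a_n)$ we have $\mathrm E\,d(T_n^*,\theta)^q=O(a_n^q)$ for all $q>0$.*

(b) *If $\sup_na_n/a_{2n}=\infty$, there are a model and a bounded real parameter for which some estimator has error $O_P(a_n)$ at every $P$, but no estimator has mean square error $O(a_n^2)$ at every $P$.*

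(c) *There are models $\mathcal P_0\subset\mathcal P$ and a bounded real parameter for which some estimator has error $O_P(n^{-1})$ at every $P\in\mathcal P$ and $O_P(n^{-2})$ at every $P\in\mathcal P_0$, but no estimator has mean square errors $O(n^{-2})$ and $O(n^{-4})$ there, respectively.*

Part (c) shows that, for an unknown rate, the limit law in Theorem 3.1 cannot be replaced by a bound in probability. It is a pointwise form of the phenomenon found by Lepskii [11], and its proof uses the argument of Brown and Low [4].

PROOF. (a) Let $\Lambda=\sup_n a_n/a_{2n}$. Then $a_{m_j}\le\Lambda^{j+1}a_n$, and $a_n$ is bounded below by a power of $n$. Choose $M$ with $\mathrm P(e_m\le Ma_m)\ge3/4$ for all large $m$. By (2.2) and Hoeffding's inequality, for large $n$, the event $A_j=\{d(C_{m_j},\theta)\le3Ma_{m_j}\}$ fails with probability at most $\exp(-2^j/8)$. On $A_j$, step $j$ is sound if $j\ge3M$.

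Apply Lemma 3.1 to the steps from $j_1=\lceil3M\rceil$ onward, with $b_j=3j\Lambda^{j+1}a_n$. We obtain
$$a_n^{-q}\,\mathrm E\,d(T_n^*,\theta)^q\le(3j_1\Lambda^{j_1+1})^q+\sum_{j\ge j_1}\{3(j+1)\Lambda^{j+2}\}^qe^{-2^j/8}+o(1).$$

(b), (c) Both parts use one construction. Choose $n_1<n_2<\cdots$ such that $p_j=j/n_j$ and $\Delta_j=a_{n_j}$ satisfy $\sum p_j\le1/2$ and $\Delta_{j+1}\le\Delta_j/2$. For $\omega\in\{0,1\}^{\mathbb N}$, put $\theta(\omega)=\sum\omega_j\Delta_j$. Under $P_\omega$, an observation is $(j,\omega_j)$ with probability $3p_j/4$, is $(j,1-\omega_j)$ with probability $p_j/4$, and is blank with the remaining probability.

Let $\hat\omega_j$ be the majority vote among the observations with index $j$, with ties resolved as $0$. Put $T_n=\sum_{n_j\le n}\hat\omega_j\Delta_j$. Chernoff's bound gives
$$\mathrm P(\hat\omega_j\ne\omega_j)\le\{1-p_j(1-\sqrt3/2)\}^n\le e^{-np_j/8}.$$
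This is at most $e^{-j/8}$ when $n\ge n_j$, and it tends to zero for fixed $j$. By dominated convergence, all votes used in $T_n$ are correct with probability tending to one. In that event $|T_n-\theta|\le2a_n$. If $\omega$ has finitely many ones, then in that event $T_n=\theta$ for large $n$.

Suppose that $T_n'$ has risk $O(a_n^2)$ at every $\omega$. The risks are lower semicontinuous in $\omega$. By Baire's theorem, there are a constant $C$ and a cylinder set on which the risk is at most $Ca_n^2$ for all $n\ge C$. Take $\omega$ in this cylinder with finitely many ones. For large $j$, the sequence $\omega^j$ obtained by changing $\omega_j$ to $1$ is also in the cylinder.

For (b), choose the $n_j$ so that, in addition, $a_{n_j}\ge e^{3j}a_{2n_j}$. Let $n=2n_j$. The two sample laws agree on the event that index $j$ is absent. This event has probability $(1-p_j)^n\ge e^{-4j}$. The sum of the two risks is therefore at least
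$$\tfrac12\Delta_j^2e^{-4j}\ge\tfrac12e^{2j}a_n^2,$$
a contradiction for large $j$.

For (c), take $a_n=1/n$ and $n_j=4^{j^3}$, and let $\mathcal P_0$ correspond to the sequences with finitely many ones. Suppose that $T_n'$ also has risk $O(n^{-4})$ at $\omega$. Let $n=jn_j$, and consider the event $\{|T_n'-\theta(\omega)|>\Delta_j/2\}$. Under $P_\omega$ it has probability $O(n_j^{-2})$. The likelihood ratio of $P_{\omega^j}^n$ with respect to $P_\omega^n$ has second moment
$$(1+4p_j/3)^n\le e^{4j^2/3}.$$
By the Schwarz inequality, the event also has probability $o(1)$ under $P_{\omega^j}$. The risk at $\omega^j$ is then at least $(1-o(1))\Delta_j^2/4=(1-o(1))j^2/(4n^2)$, again a contradiction. ∎

We now return to regression. For observations $(X_i,Y_i)$, a kernel $K$ and window widths $\delta,\eta$, let
$$\hat h(x)=\frac1{n\delta}\sum_iY_iK\Big(\frac{X_i-x}\delta\Big),\qquad \hat g(x)=\frac1{n\eta}\sum_iK\Big(\frac{X_i-x}\eta\Big).$$
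Put $r_n=\hat h/\hat g$, with the value $0$ where $\hat g=0$. Let $r_n^*$ and $\hat r_n$ be the two modifications of Section 2.

**COROLLARY 3.1.** (a) *Suppose that $g(x)>0$, and that $\hat h(x)$ and $\hat g(x)$ have mean square errors $O(n^{-2s/(2s+1)})$, as in Remark 3.1 of [17]. Take $a_n=n^{-s/(2s+1)}$. Then $\mathrm E|r_n^*(x)-r(x)|^q=O(a_n^q)$ for every $q>0$, with no bound on $r$ known.*

(b) *Let the window widths be chosen by any measurable rule, possibly from the data. Suppose that $(r_n(x)-r(x))/a_n$ converges in law to $N(b,v)$ with $v>0$, where $a_n$ is regularly varying with negative index. Then, for $\varepsilon\le1/2$,*
$$\limsup a_n^{-2}\,\mathrm E(\hat r_n(x)-r(x))^2\le(1+\varepsilon)(b^2+v).$$

PROOF. In (a), $r_n(x)-r(x)=O_P(a_n)$, so Theorem 3.3(a) applies. Part (b) is a case of Theorem 3.1. ∎

*Remark 3.2.* A single retraction onto a fixed interval does not suffice for Theorem 3.1. Let $X$ be uniform on $[0,1]$, let $0<x<1$, and let $r$ be Lipschitz. Let the errors be independent of $X$ and symmetric stable with unknown index $\gamma\in(1,2)$. Use the uniform kernel on $[-1,1]$ and $\delta=\eta=n^{-1/3}$.

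Given $N\ge1$ points in the window, $r_n(x)-r(x)$ is the sum of a term $O(\delta)$ and $N^{1/\gamma-1}$ times a stable variable. So it has a stable limit at the rate $a_n=n^{-2(1-1/\gamma)/3}$, and $\mathrm P(|r_n(x)-r(x)|>1)\ge ca_n^\gamma$ for some $c>0$. Projection onto any nonrandom interval containing $[r(x)-1,r(x)+1]$ thus leaves a mean square error of at least $ca_n^\gamma$. By Theorem 3.1, that of $\hat r_n(x)$ is $O(a_n^2)$.

## 4. Uniform mean square errors

Theorem 3.2 concerns a risk bound that must hold at each $P$ separately. For minimax risks the loss in the constant disappears. Let $\mathcal P_n$ be classes of laws, which may vary with $n$. For $q>0$ and $0<M\le\infty$, put
$$\mathcal R_n(M)=\inf_{T_n'}\sup_{P\in\mathcal P_n}\mathrm E\min\{d(T_n',\theta(P))/a_n,\,M\}^q.$$

**THEOREM 4.1.** *Let $a_n>0$ be nonincreasing with $\Lambda=\sup_na_n/a_{2n}<\infty$. Suppose that, for all large $n$, the following hold.*

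(i) *$d(\theta(P),o)\le n$ for all $P\in\mathcal P_n$.*

(ii) *For each $m$ with $\lfloor\sqrt n\rfloor\le m\le n$, some estimator based on $m$ observations has error at most $a_m$ with probability at least $3/4$ under every $P\in\mathcal P_n$.*

*Then $\mathcal R_n(\infty)=O(1)$, and*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\{\mathcal R_n(\infty)-\mathcal R_n(M)\}=0.$$

PROOF. Compute the centres $C_{m_j}$ from the estimators in (ii). Fix $i\ge1$, and retract an arbitrary estimator $T_n'$ successively, with first level $i$ and $R_j=3a_{m_j}$. By (2.2) and Hoeffding's inequality, step $j$ is sound except with probability at most $\exp(-2^j/8)$, uniformly over $\mathcal P_n$.

Apply (3.3) with $b_j=9\Lambda^{j+1}a_n$. Take expectations, then the supremum over $P$, and then the infimum over $T_n'$. For large $n$ this gives
$$\mathcal R_n(\infty)\le\mathcal R_n(9\Lambda^{i+1})+\sum_{j\ge i}(9\Lambda^{j+2})^qe^{-2^j/8}+(3n/a_n)^qe^{-\sqrt n/16}.$$
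The last term tends to zero with $n$, and the sum tends to zero as $i\to\infty$. Since $\mathcal R_n(M)$ is nondecreasing in $M$ and is at most $M^q$, both assertions follow. ∎

*Remark 4.1.* Arguments based on weak convergence naturally identify $\lim_{M\to\infty}\limsup_n\mathcal R_n(M)$. Under (i) and (ii), Theorem 4.1 shows that this is also the asymptotic minimax constant for the unbounded loss. The distance $d$ may be the error at a point, an $L^2$ distance, or the supremum distance between continuous functions on a compact set.

## 5. Some concluding remarks

Theorem 3.1 is an asymptotic existence theorem. The first level $j_0(\nu)$ has not been optimized, and the sample size from which the bounds hold depends on $P$. Theorem 3.1 makes no claim of uniformity in $P$, so it does not conflict with the lower bounds for uniform adaptation in [4], [6] and [11]. We also do not compute the exact error of the singly retracted estimate of [17]. Our results describe what can be achieved when the retraction is redesigned.

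For real parameters and a known index $\alpha<1/2$, the constant in (3.2) can even be undercut. Suppose that $(T_n-\theta)/a_n$ converges in law to a continuous variable $\zeta$ with finite variance. Fix $k$ and let $m=\lfloor n/(4k)\rfloor$. Let $\bar T$ be the average over $k$ blocks of size $2m$, and let $\bar T'$ be the average over $2k$ further blocks of size $m$. The estimator
$$\frac{2^\alpha\bar T-\bar T'}{2^\alpha-1}$$
has a continuous limit law at the rate $a_n$, with second moment
$$\frac{3(4k)^{2\alpha}}{2k(2^\alpha-1)^2}\operatorname{var}\zeta .$$
This tends to zero as $k\to\infty$, and Theorem 3.1 converts it into a bound on the actual mean square error. This is the pointwise superefficiency studied by Brown, Low and Zhao [5] and by Banerjee, Durot and Sen [1]. Unlike $\hat T_n$, such an estimator need not agree with $T_n$ with high probability.

The obstruction in Theorem 3.2 occurs at $\alpha=1$. We have not determined whether the factor $1+\varepsilon$ in the mean square bound can be removed for every estimator having a limit law at the rate $n^{-1/2}$.

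## References

[1] Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon, *Ann. Statist.*, **47**, 720–757.

[2] Bertail, P., Politis, D. N. and Romano, J. P. (1999). On subsampling estimators with unknown rate of convergence, *J. Amer. Statist. Ass.*, **94**, 569–579.

[3] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*, Cambridge University Press.

[4] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524–2535.

[5] Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation, *Ann. Statist.*, **25**, 2607–2625.

[6] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators, *Ann. Statist.*, **44**, 2695–2725.

[7] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II, *Ann. Statist.*, **19**, 633–667.

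[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Ass.*, **58**, 13–30.

[9] Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails, *J. Mach. Learn. Res.*, **17**(18), 1–40.

[10] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*, Springer.

[11] Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theor. Prob. Appl.*, **35**, 454–466.

[12] Minsker, S. (2023). Efficient median of means estimator, arXiv:2305.18681.

[13] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley.

[14] Nishiyama, Y. (2010). Moment convergence of M-estimators, *Statist. Neerlandica*, **64**, 505–507.

[15] Passeggeri, R. and Reid, N. (2022). A universal robustification procedure, arXiv:2206.06998.

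[16] Schuster, E. F. (1972). Joint asymptotic distribution of the estimated regression function at a finite number of distinct points, *Ann. Math. Statist.*, **43**, 84–88.

[17] Singh, R. S. and Ahmad, M. (1987). Modified nonparametric kernel estimates of a regression function and their consistencies with rates, *Ann. Inst. Statist. Math.*, **39**, 549–562.

[18] Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations, *Ann. Inst. Statist. Math.*, **63**, 431–479.
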